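\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Robust Generalization for Supervised Sparse Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised sparse coding applies a linear predictor to the Lasso code of its input over a learned dictionary. For $p$ atoms in dimension $d$ and $m$ samples, Sulam, Muthukumar and Arora bounded its robust generalization gap by $\tilde O(\sqrt{dp/m})$, provided the encoder gap at sparsity $s$ exceeds twice the attack radius. We replace the ambient dimension by the sparsity. Under weaker assumptions we prove a bound with leading term $\tilde O(\sqrt{sp/m})$. This improves the earlier dimension-free rate by a factor $\sqrt p$, even when there is no adversary. For dictionaries with restricted isometry constant $\eta_{2s}\le 3/5$ we remove the encoder gap altogether. Finally, we prove a lower bound that matches the leading term, up to logarithms, in the sparsity, the number of atoms, the sample size, the norm of the predictor and the conditioning of the dictionary.
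\end{abstract}

\section{Introduction}

Small perturbations of an input can change the prediction of an accurate model \cite{szegedy}. Training against such perturbations \cite{madry} helps only if robustness on the training set carries over to new data, and this can take more samples than ordinary generalization does \cite{schmidt}. For models that learn their own representation, the number of samples needed is seldom known precisely.

We study this question for supervised sparse coding \cite{mairal}, in which a linear predictor acts on the solution of a Lasso problem with a learned dictionary. Sulam, Muthukumar and Arora \cite{sulam} proved a robust generalization bound for this model. They assume an \emph{encoder gap}: on every training point, all but $s$ atoms are far from becoming active. Their rate, $\sqrt{dp/m}$ up to logarithms, counts every entry of the dictionary. Sparsity makes the encoder stable in their proof, but it does not lower the rate.

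We make three contributions. First, we show that each atom costs about $s$ degrees of freedom, however large $d$ is (Theorem~\ref{thm:main}). The leading term of our bound is
\[
\tilde O\Big(LB\sqrt{\frac{sp}{\bar\kappa\,m}}\Big),
\]
where $L$ is the Lipschitz constant of the loss, $B$ bounds the norm of the predictor and $\bar\kappa$ measures conditioning. The theorem also halves the required gap and tolerates training points that violate it. Second, under a restricted isometry condition we obtain a dimension-free bound with no gap assumption (Theorem~\ref{thm:nogap}), and from it uniform convergence for every distribution (Corollary~\ref{cor:uniform}). Third, we show that the leading term is optimal up to logarithms (Theorem~\ref{thm:lower}).

\section{Preliminaries and Background}

Inputs lie in the unit ball $\mathcal X$ of $\R^d$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\R^T$ for the vectors of $\R^p$ supported on $T\subseteq[p]$. The letters $C,c$ denote positive absolute constants that may change from line to line. As usual, suprema over hypotheses are taken to be measurable.

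A dictionary $D\in\R^{d\times p}$ has unit-norm columns $D_j$. For a fixed $\lambda>0$, the encoder and the predictor are
\begin{equation}\label{eq:lasso}
\varphi_D(x)\in\arg\min_z\ \tfrac12\|x-Dz\|^2+\lambda\|z\|_1,
\qquad f_{D,w}(x)=\ip{w}{\varphi_D(x)},\quad \|w\|\le B.
\end{equation}
Any fixed rule may choose among several minimizers. The loss $\ell(y,\cdot)$ is $L$-Lipschitz with values in $[0,b]$. The sample $S=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d.\ from a distribution $P$.

\paragraph{Adversarial Learning.}
Fix $\nu\in[0,1]$ and let $\Delta_\nu=\{v:\|v\|\le\nu\}$. The robust loss of $f$ at $(x,y)$ is $\sup_{v\in\Delta_\nu}\ell(y,f(x+v))$. Its mean under $P$ is $\tilde R(f)$, and its mean over $S$ is $\tilde R_S(f)$.

\paragraph{Main Assumptions.}
Fix $1\le s<p$. The restricted isometry constant $\eta_k(D)$ is the least $\eta$ with $|\|Du\|^2-\|u\|^2|\le\eta\|u\|^2$ for all $k$-sparse $u$. Our first theorem needs only the lower constant
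\[
\kappa_k(D)=\min\{\|Du\|^2:\ \|u\|=1,\ \|u\|_0\le k\}\ \ge\ 1-\eta_k(D).
\]
The encoder gap of Mehta and Gray \cite{mehta} is
\[
\tau_s(D,x)=\max_{|J|=s}\ \min_{j\notin J}\ \big(\lambda-|\ip{D_j}{x-D\varphi_D(x)}|\big).
\]
We call a maximizing set $J$ a \emph{witness}. The gap is computed at the clean input, without an attack.

\section{Prior Work}

The closest result is \cite[Theorem 4.1]{sulam}. It assumes $\eta_s(D)\le\eta^*_s<1$, a minimal training gap $\tau^*_s>2\nu$, and a sample size above a threshold proportional to $(\tau_s^*-2\nu)^{-2}$. It gives
\begin{equation}\label{eq:old}
|\tilde R(f)-\tilde R_S(f)|\le\tilde O\Big(b\sqrt{dp/m}+LB\sqrt s/m\Big).
\end{equation}
Its proof holds out half of the sample to validate the gap. Muthukumar and Sulam \cite{sll} later extended this approach to sparse local Lipschitz predictors, including ReLU networks.

For $\nu=0$, Mehta and Gray \cite{mehta} proved the rate $\sqrt{dp/m}$ and asked whether it can be improved. They also proved a dimension-free bound with leading terms
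\begin{equation}\label{eq:mg}
\tilde O\Big(\frac{LB\,p\sqrt s}{\kappa_{2s}\sqrt m}+\frac{bp}{\sqrt m}\Big),
\end{equation}
which requires a gap on a second, unlabeled sample. We know of no better rates than \eqref{eq:old} and \eqref{eq:mg} for this model, and of no earlier lower bound. Stability of sparse codes is also used for transfer learning in \cite{kumagai}. Bounds for reconstructive dictionary learning \cite{maurer,vainsencher} concern the optimal value of the coding problem and do not control its minimizer. Bounds for unfolded networks \cite{schnoor,kouni} concern a finite number of solver iterations.

Several of our tools have precedents. Random projections were used for margin bounds by Arriaga and Vempala \cite{arriaga}. Our passage from local stability to generalization uses McShane's extension \cite{mcshane}. It is close in spirit to the all-layer margin of Wei and Ma \cite{wei}, which measures how far a model must be perturbed before it fails. Our lower bound uses a maximum over a large, well-separated family to read out stored labels, an idea found in Magen and Shamir \cite{magen}. Here the adversary must compute that maximum through a single well-conditioned Lasso problem.

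\section{Generalization bound for robust risk}

For $\gamma>0$, let $\hat\pi_\gamma(f)$ be the fraction of training points with $\tau_s(D,x_i)<\nu+\gamma$.

\begin{theorem}\label{thm:main}
Let $0<\kappa\le1$ and $0\le\kappa'\le\kappa$. Let $\cH$ consist of all $f_{D,w}$ with $\kappa_s(D)\ge\kappa$ and $\kappa_{2s}(D)\ge\kappa'$. With probability at least $1-\delta$, for all $f\in\cH$ and all $\gamma\in(0,1]$,
\begin{multline*}
|\tilde R(f)-\tilde R_S(f)|\le C\Bigg[
\min\bigg\{LB\Lambda^2\sqrt{\frac{sp}{\bar\kappa m}},\ b\sqrt{\frac{dp\Lambda}{m}}\bigg\}
+b\sqrt{\frac{\Lambda+\log(1/\delta)}{m}}\\
+\frac{bp\Lambda}{m}\min\Big\{\frac{s\Lambda}{\gamma^2},\,d\Big\}+b\,\hat\pi_\gamma(f)\Bigg],
\end{multline*}
where $\bar\kappa=\max\{\kappa',\gamma\kappa\}$ and $\Lambda=\log\big(2pm(1+LB/b)/(\gamma\kappa)\big)$.
\end{theorem}

The setting of \cite{sulam} is covered by taking $\kappa=1-\eta_s^*$, $\kappa'=0$ and $\gamma=\min\{1,\tau^*_s-\nu\}$, so that $\hat\pi_\gamma=0$. The second entry of each minimum then recovers \eqref{eq:old} up to logarithms. The first entries give a bound in which $d$ does not appear, and whose leading term is smaller once $d$ exceeds $s(LB/b)^2/\bar\kappa$ by logarithmic factors. The theorem needs only $\tau_s^*>\nu$ in place of $\tau_s^*>2\nu$, and the whole sample may be used for training.

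If $\kappa'>0$, the gap enters the terms of order $m^{-1/2}$ only through logarithms. The leading term then improves the first term of \eqref{eq:mg} by a factor $\sqrt{p/\kappa'}$, while allowing an adversary and using no extra sample. For $s\ge2$ one has $\eta_{2s}\le3\eta_s$ \cite{cai}, so we may take $\kappa'=1-3\eta_s^*$ whenever $\eta_s^*<1/3$. When $\kappa'=0$, the factor $\gamma^{-1/2}$ cannot be removed in general (Appendix~\ref{app:gamma}).

The proof compares dictionaries only through the geometry they form with a data point. A \emph{state} is a triple $\theta=(D,w,x)$ with $f_{D,w}\in\cH$ and $x\in\mathcal X$. We also write it as $(f,x)$, and denote its robust loss for the label $y$ by $g_y(\theta)$. Given $\alpha\in(0,1]$ and $\cU\subseteq\R^p$, define a norm and a pseudometric by
\begin{align*}
N_\theta(u,t)&=\|Du+tx\|+\alpha\|u\|_1+|t|,\\
\rho(\theta,\theta')&=\min\bigg\{1,\ \max\bigg\{\frac{\|w-w'\|}{B},\ \sup_{0\ne(u,t)\in\cU\times\R}\Big|\log\frac{N_\theta(u,t)}{N_{\theta'}(u,t)}\Big|\bigg\}\bigg\}.
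\end{align*}
We use two settings:
\begin{itemize}
\item[(G)] $\cH$ as in Theorem~\ref{thm:main}, $\gamma$ fixed, $\cU=\{u:\|u\|_0\le2s\}$ and $\alpha=\sqrt{\bar\kappa/s}$;
\item[(R)] $\cH$ as in Theorem~\ref{thm:nogap} below, $\cU=\R^p$ and $\alpha=1/\sqrt s$.
\end{itemize}

\begin{lemma}[Covering]\label{lem:cover}
In either setting, take at most $2m$ points $x_i\in\mathcal X$ and $\epsilon\in(0,1)$. Then $\cH$ contains an $\epsilon$-cover of itself, for the distance $\max_i\rho((f,x_i),(f',x_i))$, whose log-cardinality is at most
\[
\cE(\epsilon):=Cp\,\min\Big\{d,\frac{s\log(2pm)}{\epsilon^2}\Big\}\log\frac{2}{\alpha\epsilon}.
\]
\end{lemma}

\begin{lemma}[Stability with a gap]\label{lem:gap}
In setting (G), let $\cA_\gamma=\{\theta:\tau_s(D,x)\ge\nu+\gamma\}$.
\begin{enumerate}
\item[(i)] If $\theta\in\cA_\gamma$ and $\rho(\theta,\theta')\le c\gamma$, then $\theta'\in\cA_{\gamma/2}$.
\item[(ii)] If $\theta,\theta'\in\cA_{\gamma/2}$, then $|g_y(\theta)-g_y(\theta')|\le CLB\bar\kappa^{-1/2}\rho(\theta,\theta')$.
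\end{enumerate}
\end{lemma}

Two states can be close in $\rho$ while their dictionaries are far apart as matrices, so the same attack may affect them very differently. The main step in Lemma~\ref{lem:gap} is to convert each attack on one state into an attack on the other, within the same budget and with nearly the same effect. The proofs are in Appendices~\ref{app:stab} and~\ref{app:gen}.

\section{Generalization without an encoder gap}

Since $\tau_s\le\lambda$, the gap condition cannot hold when $\nu\ge\lambda$. It also fails when many inactive atoms are close to the threshold, even if the codes are sparse. For well-conditioned dictionaries, sparsity alone is enough. Let $\hat\pi(f)$ be the fraction of training points for which $\|\varphi_D(x_i+v)\|_0>s$ for some $v\in\Delta_\nu$. By Lemma~\ref{lem:basic}(c), $\hat\pi\le\hat\pi_\gamma$ for every $\gamma>0$.

\begin{theorem}\label{thm:nogap}
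Let $\cH$ consist of all $f_{D,w}$ with $\eta_{2s}(D)\le3/5$. Put $\chi=1+1/(\lambda\sqrt s)$ and $\Lambda=\log(2pm\chi(1+LB/b))$. With probability at least $1-\delta$, for all $f\in\cH$,
\[
|\tilde R(f)-\tilde R_S(f)|\le C\Bigg[\min\bigg\{LB\chi^2\Lambda^2\sqrt{\frac{sp}{m}},\ b\sqrt{\frac{dp\Lambda}{m}}\bigg\}+b\sqrt{\frac{\log(2/\delta)}{m}}+b\,\hat\pi(f)\Bigg].
\]
\end{theorem}

The proof uses the following lemma, in which only one of the two states needs sparse codes.

\begin{lemma}[Stability without a gap]\label{lem:nogap}
In setting (R), let $\cA$ be the set of states with $\|\varphi_D(x+v)\|_0\le s$ for all $v\in\Delta_\nu$. For every $\theta\in\cA$ and every state $\theta'$, we have $|g_y(\theta)-g_y(\theta')|\le CLB\chi^2\rho(\theta,\theta')$.
\end{lemma}

The conclusion of \cite{sulam} notes that \eqref{eq:old} is not uniform over the hypothesis class. Theorem~\ref{thm:nogap} becomes uniform when the restricted isometry holds at an order proportional to $\lambda^{-2}$.

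\begin{corollary}\label{cor:uniform}
Let $\lambda\le1$ and $s=\lceil7/\lambda^2\rceil<p$, with $\cH$ and $\Lambda$ as in Theorem~\ref{thm:nogap}. For every $P$ and every $\nu\le1$, with probability at least $1-\delta$,
\[
\sup_{f\in\cH}|\tilde R(f)-\tilde R_S(f)|\le C\bigg[\frac{LB\Lambda^2}{\lambda}\sqrt{\frac pm}+b\sqrt{\frac{\log(2/\delta)}m}\bigg].
\]
\end{corollary}

\begin{proof}
Suppose a set $T$ of $s$ atoms is active at $x+v$, with residual $r$. Then $\|r\|\le2$, and optimality gives $7\le s\lambda^2=\|D_T^\top r\|^2\le\frac85\cdot4$, a contradiction. So $\hat\pi\equiv0$. Also $\chi\le2$ and $s\le8/\lambda^2$.
\end{proof}

\section{A matching lower bound}

We consider the range $\lambda^2s\le8$. By the computation just made, outside this range a dictionary with $\eta_s\le1$ never has $s$ active atoms.

\begin{theorem}\label{thm:lower}
There is an absolute constant $s_0$ with the following property. Let $p>s\ge s_0$, $\lambda^2s\le8$, $\kappa\in(0,1/2]$ and $0<\nu\le\min\{\lambda/4,\sqrt\kappa/10\}$. Put
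\[
K=\big\lceil s^{15}\nu^{-2}(1+LB/b)^2\big\rceil,
\]
and let $d\ge CK^2\log p$. Then there are an $L$-Lipschitz loss with values in $[0,b]$, a distribution $P$, and a finite set $\cH_0$ of hypotheses such that:
\begin{enumerate}
\item[(i)] every $f_{D,w}\in\cH_0$ has $\eta_{2s}(D)\le1-\kappa$, and $\tau_s(D,x)\ge3\lambda/4\ge3\nu$ on the support of $P$;
\item[(ii)] for every $m\ge pK$, with probability at least $1-\exp(-cpK)$,
\[
\max_{f\in\cH_0}\big(\tilde R(f)-\tilde R_S(f)\big)\ge c\,LB\sqrt{\frac{sp}{\kappa m}}.
\]
\end{enumerate}
\end{theorem}

These hypotheses satisfy the gap and isometry assumptions of \cite{sulam}. They also satisfy those of Theorem~\ref{thm:main} with $\kappa'=\kappa$, $\gamma=\lambda/2$ and $\hat\pi_\gamma=0$. The dimension-free leading term of that theorem is therefore optimal up to logarithms. Taking $\kappa=1/2$ shows the same for Corollary~\ref{cor:uniform} when $\lambda$ is small. The required dimension grows only as $\log p$, so the dictionaries can be highly overcomplete.

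The construction, given in Appendix~\ref{app:lower}, splits the atoms into groups of size proportional to $s$. Each group stores words of an error-correcting code. An input selects one word and forbids one coordinate. The best attack activates exactly the support of the selected word. If the forbidden coordinate lies in that support, the adversary must settle for a distant word or violate a constraint of the code, and the robust loss drops. In this way a single group carries order $s$ labels for every stored word.

\section{Conclusion}

In high dimension, the worst-case robust generalization gap of supervised sparse coding has leading order $LB\sqrt{sp/(\kappa_{2s}m)}$, up to logarithms. For well-conditioned dictionaries, a dimension-free guarantee needs no encoder gap.

Some questions remain open. Our lower bound concerns the generalization gap, and we do not prove a minimax bound on the excess risk. It needs $\nu>0$ and polynomially large $d$ and $m$, with exponents that we have not optimized. In particular, we do not know whether the factor $\sqrt s$ is necessary at $\nu=0$. We also do not claim that the $1/m$ term of Theorem~\ref{thm:main} or the factor $\chi^2$ is sharp.

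\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Stability of the robust loss}\label{app:stab}

For an input $x\in\R^d$ and $z\in\R^T$, call $q=D^\top(x-Dz)$ the \emph{correlation vector}. The vector $z$ minimizes the objective in \eqref{eq:lasso} over $\R^T$ if and only if
\begin{equation}\label{eq:kkt}
|q_j|\le\lambda\ \text{ for } j\in T,\qquad \ip qz=\lambda\|z\|_1.
\end{equation}
The next facts are standard. Part (c) uses the nonexpansiveness of the Lasso residual (see \cite{tibshirani}).

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] A minimizer satisfies $\|x-Dz\|\le\|x\|$, $\|Dz\|\le\|x\|$ and $\|z\|_1\le\|x\|^2/(2\lambda)$.
\item[(b)] Let $z,z'$ be minimizers over $\R^T$ for two dictionaries and inputs, with correlation vectors $q,q'$. Then $\ip{q'-q}{z'-z}\ge\sum_{j\in T}(\lambda-|q_j|)|z'_j|\ge0$.
\item[(c)] Let $\tau_s(D,x)\ge\nu+\gamma$ with $\gamma>0$ and witness $J$. At every input $x+v$ with $v\in\Delta_\nu$, we have $|q_j|\le\lambda-\gamma$ for $j\notin J$, and the code is supported on $J$.
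\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:kkt}, $\ip{x-Dz}{Dz}=\lambda\|z\|_1$. Hence $\|x\|^2=\|x-Dz\|^2+\|Dz\|^2+2\lambda\|z\|_1$, which gives (a). For (b), the left side equals $(\lambda\|z'\|_1-\ip q{z'})+(\lambda\|z\|_1-\ip{q'}z)$, and the second bracket is nonnegative.

For (c), let $r,r'$ be the residuals at $x$ and $x+v$. The vectors $r'-r$ and $D(z'-z)$ sum to $v$, and their inner product is nonnegative by (b). Thus $\|r'-r\|\le\|v\|$, and each correlation moves by at most $\nu$. With $v=0$, the same argument shows that all minimizers have the same residual.
\end{proof}

From now on $\theta=(D,w,x)$ and $\theta'=(D',w',x')$. We abbreviate $N=N_\theta$, $N'=N_{\theta'}$ and $N(u)=N(u,0)$.

\begin{lemma}[Matching attacks]\label{lem:match}
Let $\epsilon=\rho(\theta,\theta')<1$ and $\R^T\subseteq\cU$. Call $v,v'\in\Delta_\nu$ \emph{matched} if $|\ip{Du}v-\ip{D'u}{v'}|\le2\epsilon N(u)$ for all $u\in\R^T$.
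\begin{enumerate}
\item[(a)] For $u,h\in\R^T$ and $t\in\R$, $\ |\ip{Du+tx}{Dh}-\ip{D'u+tx'}{D'h}|\le16\epsilon N(u,t)N(h)$.
\item[(b)] Every $v\in\Delta_\nu$ has a match $v'$, and every $v'\in\Delta_\nu$ has a match $v$.
\item[(c)] Let $v,v'$ be matched, $z,z'\in\R^T$ and $h=z'-z$. Put $q=D^\top(x+v-Dz)$ and $q'=D'^\top(x'+v'-D'z')$. Then
\[
\|D'h\|^2+\ip{q'-q}h\le50\,\epsilon\,N(-z,1)\,N'(h).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On $\R^T\times\R$ we have $N/\mathrm e\le N'\le\mathrm eN$ and
\begin{equation}\label{eq:norms}
\big|\|Du+tx\|-\|D'u+tx'\|\big|=|N(u,t)-N'(u,t)|\le2\epsilon N(u,t).
\end{equation}
So the quadratic form $\|Du+tx\|^2-\|D'u+tx'\|^2$ has absolute value at most $8\epsilon N^2$. Polarization at two vectors of $N$-norm one gives (a).

By \eqref{eq:norms} and $\nu\le1$, we have $\ip{Du}v\le\nu\|D'u\|+2\epsilon N(u)$ for all $u\in\R^T$. The right side is the support function of the compact convex set
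\[
\{D_T'^\top v'+\xi:\ v'\in\Delta_\nu,\ |\ip\xi u|\le2\epsilon N(u)\text{ for all }u\in\R^T\}\subseteq\R^T.
\]
Hence $D_T^\top v$ belongs to this set, which gives a match. The other direction follows in the same way from $\|D'u\|\le\|Du\|+2\epsilon N(u)$.

The left side of (c) equals $\ip{x'+v'-D'z}{D'h}-\ip{x+v-Dz}{Dh}$. By (a) and the matching, this is at most $(16N(-z,1)+2)\epsilon N(h)$. Now use $N(-z,1)\ge1$ and $N\le\mathrm eN'$.
\end{proof}

We will use (b) as follows. If the codes $z=\varphi_D(x+v)$ and $z'=\varphi_{D'}(x'+v')$ satisfy $\|z'-z\|+\epsilon\|z\|\le Z$ for every matched pair, then the two outputs differ by at most $BZ$. Every attack on either state has a match, so
\begin{equation}\label{eq:loss}
|g_y(\theta)-g_y(\theta')|\le LBZ.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:gap}}

Put $\epsilon=\rho(\theta,\theta')$. Every $s$-sparse $u$ satisfies $\alpha\|u\|_1\le\sqrt\kappa\|u\|\le\|Du\|$, and likewise for $D'$. By Lemma~\ref{lem:basic}(a), an $s$-sparse code $z$ of $x+v$ therefore has
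\begin{equation}\label{eq:zsmall}
\|z\|\le2/\sqrt\kappa,\qquad N(-z,1)\le3+2+1=6.
\end{equation}

\emph{(i).} Let $J$ be a witness for $\theta$ and let $z=\varphi_D(x)\in\R^J$. Let $z'$ minimize the objective for $(D',x')$ over $\R^J$, and put $h=z'-z$. The attacks $v=v'=0$ are matched. Lemmas~\ref{lem:match}(c) and~\ref{lem:basic}(b), with $T=J$, give $\|D'h\|^2\le C\epsilon N'(h)\le C\epsilon\|D'h\|$.

For $j\notin J$, apply Lemma~\ref{lem:match}(a) on $J\cup\{j\}$, which has at most $2s$ elements. This gives
\[
|q'_j-q_j|\le\|D'h\|+16\epsilon N(-z,1)N(e_j)\le C\epsilon.
\]
If $\epsilon\le c\gamma$ with $c$ small, then $|q'_j|\le\lambda-\nu-\gamma/2$ for all $j\notin J$. By \eqref{eq:kkt}, $z'$ is an unrestricted minimizer, and so $\theta'\in\cA_{\gamma/2}$.

\emph{(ii).} Let $J,J'$ be witnesses. By Lemma~\ref{lem:basic}(c), all attacked codes of the two states are supported on $J$ and $J'$ respectively. If $\epsilon=1$, the claim follows from \eqref{eq:zsmall}. Otherwise take $T=J\cup J'$ and a matched pair of attacks, with codes $z,z'$. Put
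\[
h=z'-z,\qquad \Xi=\|h_{J^c}\|_1=\|z'_{J^c}\|_1,\qquad Y^2=\|D'h\|^2+\gamma\Xi.
\]
Lemma~\ref{lem:basic}(b,c) gives $\ip{q'-q}h\ge\gamma\Xi/2$. Since $h$ is $2s$-sparse, Lemma~\ref{lem:match}(c) yields
\begin{equation}\label{eq:Y}
Y^2\le C\epsilon N'(h)\le C\epsilon\big(Y+\sqrt{\bar\kappa}\,\|h\|\big).
\end{equation}

We claim that $\sqrt{\bar\kappa}\|h\|\le4Y$. If $\bar\kappa=\kappa'$, this follows from $\kappa_{2s}(D')\ge\kappa'$. Otherwise $\bar\kappa=\gamma\kappa$. We have
\[
\sqrt\kappa\|h\|\le\|D'h_J\|+\Xi\le\|D'h\|+2\Xi,
\]
and also $\sqrt\kappa\|h\|\le4$ by \eqref{eq:zsmall}. Hence $\sqrt\kappa\|h\|\le\|D'h\|+\min\{2\Xi,4\}\le\|D'h\|+\sqrt{8\Xi}$. Multiplying by $\sqrt\gamma\le1$ proves the claim.

Now \eqref{eq:Y} gives $Y\le C\epsilon$, so $\|h\|\le C\epsilon/\sqrt{\bar\kappa}$. We conclude by \eqref{eq:loss} and \eqref{eq:zsmall}. \qed

\subsection{Proof of Lemma~\ref{lem:nogap}}

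We use the robust null space property \cite[Theorem 6.13]{foucart}, which holds when $\eta_{2s}<4/\sqrt{41}$. For $\eta_{2s}(D)\le3/5$, it gives absolute constants $\vartheta<1$ and $C$ such that
\begin{equation}\label{eq:nsp}
\|u_I\|\le\vartheta\|u_{I^c}\|_1/\sqrt s+C\|Du\|\qquad\text{for all }u\in\R^p,\ |I|\le s.
\end{equation}
If $I$ indexes the $s$ largest entries of $u$ in absolute value, then $\|u_{I^c}\|\le\|u\|_1/\sqrt s$. So $\|u\|\le CN(u)$, and likewise $\|u\|\le CN'(u)$. By Lemma~\ref{lem:basic}(a), every attacked code has norm at most $C\chi$. This settles the case $\epsilon:=\rho(\theta,\theta')=1$.

Let $\epsilon<1$ and $T=[p]$. Take a matched pair of attacks, with codes $z,z'$, and put $h=z'-z$. The support $I$ of $z$ has at most $s$ elements, so $\|z\|\le4$ and $N(-z,1)\le8$. By \eqref{eq:kkt} and Lemma~\ref{lem:basic}(a),
\[
\lambda(\|h_{I^c}\|_1-\|h_I\|_1)\le\lambda(\|z'\|_1-\|z\|_1)\le\ip{q'}h\le2\|D'h\|.
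\]
By \eqref{eq:nsp} for $D'$, we also have $\|h_I\|_1\le\vartheta\|h_{I^c}\|_1+C\sqrt s\|D'h\|$. Together these give $\|h\|_1\le C(\sqrt s+1/\lambda)\|D'h\|$, that is, $N'(h)\le C\chi\|D'h\|$.

Lemmas~\ref{lem:match}(c) and~\ref{lem:basic}(b) give $\|D'h\|^2\le C\epsilon N'(h)$. Therefore $\|D'h\|\le C\chi\epsilon$ and $\|h\|\le CN'(h)\le C\chi^2\epsilon$. We conclude by \eqref{eq:loss}. \qed

\section{Robust generalization bounds}\label{app:gen}

\subsection{Proof of Lemma~\ref{lem:cover}}

We use the matrix deviation inequality \cite{liaw}. If $\Phi\in\R^{k\times d}$ has independent Gaussian entries with mean $0$ and variance $1/k$, and $V\subset\R^d$ is bounded, then
\[
\E\sup_{a\in V}\big|\|\Phi a\|-\|a\|\big|\le\frac C{\sqrt k}\,\E\sup_{a\in V}|\ip{\mathsf g}a|,
\]
where $\mathsf g$ is a standard Gaussian vector.

For $f\in\cH$, let $V_f$ be the set of all $Du+tx_i$ with $u\in\cU$ and $N_{(f,x_i)}(u,t)\le1$, over all $i$. In setting (G), $V_f$ lies in the union of the unit balls of at most $2mp^{2s}$ subspaces of dimension at most $2s+1$. In setting (R), every $a\in V_f$ has $|\ip{\mathsf g}a|\le\sqrt s\max_j|\ip{\mathsf g}{D_j}|+\max_i|\ip{\mathsf g}{x_i}|$. In both cases Gaussian concentration gives $\E\sup_{a\in V_f}|\ip{\mathsf g}a|\le C\sqrt{s\log(2pm)}$.

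Take $k=\lceil Cs\log(2pm)/\epsilon^2\rceil$. By Markov's inequality and homogeneity, each fixed $f$ satisfies the following with probability at least $1/2$:
\begin{equation}\label{eq:jl}
\big|\|\Phi(Du+tx_i)\|-\|Du+tx_i\|\big|\le\frac\epsilon{10}N_{(f,x_i)}(u,t)\quad\text{for all }i,\ u\in\cU,\ t\in\R.
\end{equation}
If $d\le k$, take instead $k=d$ and $\Phi=I$, so that \eqref{eq:jl} always holds.

Consider any finite subset of $\cH$ whose pairwise distances exceed $\epsilon$. By averaging, a single $\Phi$ satisfies \eqref{eq:jl} for at least half of its members. These members have $\|\Phi D_j\|\le2$. Partition the ball of radius $2$ in $\R^k$ into at most $(C/(\alpha\epsilon))^k$ cells of diameter at most $\alpha\epsilon/10$. Partition $\{\|w\|\le B\}$ into at most $(C/\epsilon)^p$ cells of diameter at most $B\epsilon$.

Suppose two of these members agree in the cell of $w$ and in the cell of every $\Phi D_j$. Then at every $x_i$, on $\cU\times\R$,
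\[
|N-N'|\le\tfrac\epsilon{10}(N+N')+\tfrac\epsilon{10}\alpha\|u\|_1\le\tfrac{3\epsilon}{10}\max\{N,N'\}.
\]
Thus $|\log(N/N')|\le\epsilon$, and their distance is at most $\epsilon$, a contradiction. So the subset has at most $2(C/(\alpha\epsilon))^{(k+1)p}$ elements. A maximal such subset is an $\epsilon$-cover. \qed

\subsection{From stability to generalization}

\begin{lemma}\label{lem:transfer}
In either setting, let $\cA$ be a set of states and $r\in(0,1]$. Suppose that $|g_y(\theta)-g_y(\theta')|\le\Gamma\rho(\theta,\theta')$ for all $y$, whenever $\theta\in\cA$ and $\rho(\theta',\cA)\le r$. Let $\hat\pi_\cA(f)$ be the fraction of training points with $(f,x_i)\notin\cA$, and let $\Lambda_0=\log(2pm(1+\Gamma/b)/\alpha)$. With probability at least $1-\delta$, for all $f\in\cH$,
\begin{multline*}
|\tilde R(f)-\tilde R_S(f)|\le C\Bigg[\min\bigg\{\Gamma\Lambda_0^2\sqrt{\frac{sp}m},\ b\sqrt{\frac{dp\Lambda_0}m}\bigg\}+b\sqrt{\frac{\log(2/\delta)}m}\\
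+b\,\hat\pi_\cA(f)+\one\{r<1\}\frac{b\,\cE(r/2)}m\Bigg].
\end{multline*}
\end{lemma}

\begin{proof}
We may assume that $\cA$ is nonempty and $\log(2/\delta)\le m$, since otherwise the bound is trivial.

\emph{Step 1: a Lipschitz envelope.} Define
\[
g^+_y(\theta)=\min\Big\{b,\ \inf_{\theta_0\in\cA}\big[g_y(\theta_0)+\Gamma\rho(\theta_0,\theta)\big]\Big\}.
\]
This function does not depend on the sample, has values in $[0,b]$, and is $\Gamma$-Lipschitz on all states. It is at most $g_y$ on $\cA$, and at least $g_y$ within distance $r$ of $\cA$. Let $\pi(f)=P\big(\rho((f,x),\cA)>r\big)$. Then
\begin{equation}\label{eq:env}
\tilde R(f)-\tilde R_S(f)\le\Big[\E g^+_y(f,x)-\frac1m\sum_ig^+_{y_i}(f,x_i)\Big]+b\,\pi(f)+b\,\hat\pi_\cA(f).
\end{equation}

Let $\mathfrak R$ be the Rademacher complexity of the functions $(x,y)\mapsto g^+_y(f,x)$, $f\in\cH$. By symmetrization and bounded differences, with probability $1-\delta/3$ the bracket is at most $2\mathfrak R+Cb\sqrt{\log(3/\delta)/m}$ for all $f$. (See \cite[Chapters 4 and 5]{wainwright} for this and the next two standard bounds.) The class has diameter at most $\Gamma$, so Dudley's entropy integral and Lemma~\ref{lem:cover} give
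\[
\mathfrak R\le\frac{C\Gamma}m+\frac{C\Gamma}{\sqrt m}\int_{1/(2m)}^1\sqrt{\cE(\epsilon)}\,d\epsilon\le C\Gamma\Lambda_0^2\sqrt{\frac{sp}m}.
\]
Alternatively, the bound for finite classes at the scale $\epsilon=1/(2m(1+\Gamma/b))$ gives $\mathfrak R\le\Gamma\epsilon+b\sqrt{2\cE(\epsilon)/m}\le Cb\sqrt{dp\Lambda_0/m}$. The same argument applied to $b-g_y$ controls $\tilde R_S-\tilde R$, with another failure probability $\delta/3$.

\emph{Step 2: the mass far from $\cA$.} If $r=1$, then $\pi\equiv0$. Otherwise put $Z=18(\cE(r/2)+\log(6/\delta))$. We show that the event
\begin{equation}\label{eq:bad}
\exists f\in\cH:\quad m\pi(f)>4m\hat\pi_\cA(f)+2Z
\end{equation}
has probability at most $\delta/3$. Together with \eqref{eq:env}, this proves the lemma.

Draw an independent ghost sample of size $m$. An $f$ as in \eqref{eq:bad} has $m\pi(f)\ge8$. By Chebyshev's inequality, with conditional probability at least $1/2$, more than $2m\hat\pi_\cA(f)+Z$ ghost points have $\rho((f,x),\cA)>r$.

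Take an $(r/2)$-cover on the $2m$ inputs that depends only on their unordered collection. For $f_0$ in the cover, mark $x$ if $\rho((f_0,x),\cA)>r/2$. Let $n$ and $n'$ count the marked training and ghost points. If $f_0$ is within $r/2$ of $f$, the ghost points above are marked, and training points with $(f,x_i)\in\cA$ are not. Then $n'>2n+Z$, which implies $n+n'>Z$ and $n'-n>(n+n')/3$.

Now swap each training point with its ghost partner independently with probability $1/2$. This preserves the joint law, the cover and $n+n'$. For a fixed $f_0$, the difference $n'-n$ becomes a sum of at most $n+n'$ independent signs. By Hoeffding's inequality, the two conditions hold with probability at most $\exp(-Z/18)$. Hence \eqref{eq:bad} has probability at most $2\exp(\cE(r/2)-Z/18)=\delta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\gamma$. By Lemma~\ref{lem:gap}, Lemma~\ref{lem:transfer} applies in setting (G) with $\cA=\cA_\gamma$, $r=c\gamma/2$ and $\Gamma=CLB/\sqrt{\bar\kappa}$. Since $\bar\kappa\ge\gamma\kappa$ and $s<p$, we have $\Lambda_0\le C\Lambda$ and $\cE(r/2)\le Cp\Lambda\min\{d,s\Lambda/\gamma^2\}$.

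Apply this at $\gamma_j=2^{-j}$, $j\ge0$, with failure probabilities $\delta2^{-j-1}$. For arbitrary $\gamma\in(0,1]$, choose $\gamma_j\in(\gamma/2,\gamma]$. Then $\hat\pi_{\gamma_j}\le\hat\pi_\gamma$ and $j\le C\Lambda$, and all other quantities change by constant factors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogap}]
By Lemma~\ref{lem:nogap}, Lemma~\ref{lem:transfer} applies in setting (R) with $r=1$ and $\Gamma=CLB\chi^2$. Again $\Lambda_0\le C\Lambda$.
\end{proof}

\section{Lower bound}\label{app:lower}

Throughout the proof of Theorem~\ref{thm:lower}, $s_0$ is sufficiently large. In particular $\lambda\le\sqrt{8/s_0}$ is small. Set
\[
n=2\lfloor s/1024\rfloor,\qquad k=\lfloor n/(12\log_2n)\rfloor,\qquad \bar n=n+2k\le2n\le s/256.
\]
We write $\one$ for an all-ones vector or matrix, and $\one_V$ for the indicator vector of a set $V$.

\subsection{A family of codewords}

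\begin{lemma}\label{lem:code}
There are an absolute constant $c_0\in(0,1)$, a matrix $H_0\in\{1,\dots,n\}^{k\times n}$, vectors $Y_1,\dots,Y_K\in\mathbb Z^k$, a family $\mathcal F\subseteq\{0,1\}^{K\times n}$ and a set $\mathcal I\subseteq[K]\times[n]$ such that:
\begin{enumerate}
\item[(a)] $H_0u\ne0$ for every $u\in\{-1,0,1\}^n$ with $0<\|u\|_0<c_0n$;
\item[(b)] every $A\in\mathcal F$ has $\|2A-\one\|^2\le3K$, and each of its rows $A_l$ has $n/2$ ones and satisfies $H_0A_l=Y_l$;
\item[(c)] $|\mathcal I|\ge Kn/10$, and $\mathcal F$ realizes every binary pattern on $\mathcal I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the entries of $H_0$ independently and uniformly. A fixed nonzero $u$ has $H_0u=0$ with probability at most $n^{-k}\le n2^{-n/12}$. For small $c_0$ there are at most $2^{n/24}$ vectors in (a), so some $H_0$ satisfies (a).

Now choose the rows of $A$ independently and uniformly among vectors with $n/2$ ones, and put $\sigma_l=2A_l-\one$. The matrix $\Sigma=\E\sigma_l\sigma_l^\top$ has norm $n/(n-1)\le2$, and
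\[
\E\Big\|\frac1K\sum_l\sigma_l\sigma_l^\top-\Sigma\Big\|_F^2\le\frac{n^2}K\le\frac12.
\]
So at least half of these matrices have $\|2A-\one\|^2\le3K$. Each $H_0A_l$ takes at most $n^{2k}\le2^{n/6}$ values. For some $Y_1,\dots,Y_K$, the family defined by (b) thus has at least $\frac12(2^{5n/6}/(n+1))^K\ge2^{Kn/2}$ members.

By the Sauer--Shelah lemma, a family that shatters no set of size at least $Kn/10$ has at most $\sum_{j\le Kn/10}\binom{Kn}j\le2^{0.47Kn}$ members. This proves (c).
\end{proof}

\subsection{The problem solved by the adversary}

Define
\[
H=n^{-3}\begin{pmatrix}H_0\\-H_0\end{pmatrix},\qquad
G=\begin{pmatrix}I&H^\top\\H&I+HH^\top\end{pmatrix}\in\R^{\bar n\times\bar n}.
\]
The rows of $H$ satisfy $\|H_j\|_1\le1/n$ and $\|H_j\|^2\le n^{-3}$, and $\|G-I\|\le2/n$. We split vectors of $\R^{\bar n}$ as $u=(u^1,u^2)\in\R^n\times\R^{2k}$.

\begin{lemma}\label{lem:gadget}
Let $0<\epsilon\le n^{-7}/32$, $i\in[n]$, and $V^*\subset[n]$ with $|V^*|=n/2$. Put $\sigma=2\one_{V^*}-\one$ and
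\[
\beta=\big(\one+e_i-\epsilon\sigma,\ (1-\epsilon)H\one_{V^*}\big).
\]
Let $\omega=(\one,\omega^2)$, where the entries of $\omega^2$ lie in $[-1,-1/2]$. Call $(u,\xi)$ \emph{feasible} if $u\ge0$, $\xi\le\beta$, and $\xi_j=\beta_j$ whenever $u_j>0$. Put
\[
Q=(Gu+\xi)^\top G^{-1}(Gu+\xi),\qquad \Psi=4\ip\omega u-Q.
\]
Every feasible pair has $\Psi\le2n\epsilon-4c_0n\epsilon\,\one\{i\in V^*\}$. If $i\notin V^*$, some feasible pair has $\Psi=2n\epsilon$ and $Q=2n$.
\end{lemma}

\begin{proof}
For a feasible pair, the block factorization of $G$ gives
\[
Q=\|u^1+H^\top u^2\|^2+\|u^2\|^2+2\ip u\beta+\|\xi^1\|^2+\|\xi^2-H\xi^1\|^2.
\]
If $i\notin V^*$, the pair $u=((1+\epsilon)\one_{V^*},0)$, $\xi=((1-\epsilon)\one_{V^*},\beta^2)$ is feasible and has the stated values.

For the upper bound, let $V$ be the support of $u^1$ and put $\tilde u=u^1+H^\top u^2$. Substitute $u^1=\tilde u-H^\top u^2$ in the linear term $\sum_{j\in V}(4-2\beta_j)u^1_j$ of $\Psi$. Each coordinate of $u^2\ge0$ then has linear coefficient at most $-2+4/n+2/n\le0$, so the terms in $u^2$ can be dropped. For $j\in V$ we have $(4-2\beta_j)\tilde u_j-\tilde u_j^2\le(2-\beta_j)^2$ and $\xi_j=\beta_j$. With $\Omega=\|\xi^1_{V^c}\|^2+\|\xi^2-H\xi^1\|^2$, we obtain
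\[
\Psi\le\sum_{j\in V}(4-4\beta_j)-\Omega=2n\epsilon-4\epsilon|V\triangle V^*|-4\cdot\one\{i\in V\}-\Omega.
\]
This proves the claim unless $i\in V^*\setminus V$ and $|V\triangle V^*|<c_0n$.

In that case, Lemma~\ref{lem:code}(a) and integrality give a row of $H$ with $H_j(\one_V-\one_{V^*})\ge n^{-3}$. Since $\xi^1=\one_V-\epsilon\sigma_V+\xi^1_{V^c}$ and $\xi^2\le(1-\epsilon)H\one_{V^*}$,
\[
\|\xi^2-H\xi^1\|\ge(H\xi^1-\xi^2)_j\ge n^{-3}-2\epsilon/n-\|\xi^1_{V^c}\|\ge n^{-3}/2-\|\xi^1_{V^c}\|.
\]
Hence $\Omega\ge n^{-6}/8\ge4n\epsilon$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: dictionaries and inputs.} Define positive numbers $a,\bar a,t,\epsilon$ by
\[
a^2=\frac1{200s},\qquad \bar a=1-a^2,\qquad \nu^2=t^2\Big(\frac4{a^2}+\frac{2n}{\bar a}\Big),\qquad \epsilon=\frac1{7t\sqrt K}.
\]
Then $\nu^2/(801s)\le t^2\le\nu^2/(800s)$, and the choice of $K$ gives $\epsilon\le n^{-7}/32$. Set $\omega_j=1$ for $j\le n$, and $\omega_j=-\sqrt{1-\bar aG_{jj}}/a$ for $j>n$. Since $0\le G_{jj}-1\le n^{-3}\le a^2/2$, the latter entries lie in $[-1,-1/2]$.

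For $A\in\mathcal F$, let $W_A\in\R^{K\times\bar n}$ be $2t\epsilon(2A-\one)$ followed by $2k$ zero columns. Lemma~\ref{lem:code}(b) gives $\|W_A\|\le2\sqrt3/7<1/2$. We can therefore define, for $A\in\mathcal F$ and $(l,i)\in\mathcal I$,
\[
E_A=\begin{pmatrix}\frac12I\\W_A\\(\bar aG-\frac14I-W_A^\top W_A)^{1/2}\end{pmatrix},\qquad
\bar x_{l,i}=\begin{pmatrix}2(\lambda\one-t\beta^0)\\\frac12e_l\\0\end{pmatrix},
\]
where $\beta^0=\big(\one+e_i,\ (1-\epsilon)n^{-3}(Y_l,-Y_l)\big)$. The vector $\bar x_{l,i}$ does not depend on $A$, and $\|\bar x_{l,i}\|^2\le16\lambda^2\bar n+1/4\le3/4$. Moreover,
\begin{equation}\label{eq:gram}
E_A^\top E_A=\bar aG,\qquad E_A^\top\bar x_{l,i}=\lambda\one-t\beta,
\end{equation}
where $\beta$ is the vector of Lemma~\ref{lem:gadget} with $V^*$ the support of $A_l$.

Let $M=\lfloor(p-2)/\bar n\rfloor$. Choose unit vectors $\psi_1,\dots,\psi_{M+1}$ with pairwise inner products at most $\nu/(40s)$ in absolute value. By Hoeffding's inequality, normalized random sign vectors achieve this in dimension $d_1\le Cs^2\nu^{-2}\log p$. We work in $\R^2\oplus(\R^{d_1}\otimes\R^{2\bar n+K})$, which embeds in $\R^d$. Let $o_1,o_2$ be an orthonormal basis of the first summand.

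For each choice of $A^1,\dots,A^{M+1}\in\mathcal F$, take the atoms
\[
D_\pm=\sqrt{1-\kappa}\,o_1\pm\sqrt\kappa\,o_2,\qquad
D_{g,j}=\psi_g\otimes E_{A^g}e_j-a\omega_j\,o_2\quad(g\le M+1,\ j\le\bar n).
\]
We truncate group $M+1$ so that there are exactly $p$ atoms. All have unit norm. Let $w$ have entries $\pm B/\sqrt2$ on $D_\pm$ and zeros elsewhere. These hypotheses form $\cH_0$. Let $P$ be uniform on the points
\[
x_{g,l,i}=\tfrac12o_1+\psi_g\otimes\bar x_{l,i}\in\mathcal X\qquad(g\le M,\ (l,i)\in\mathcal I),
\]
all with the same label. Their number $n_*=M|\mathcal I|$ lies between $cpK$ and $pK$.

\medskip\noindent
\emph{Step 2: restricted isometry.} Let $h=(h_+,h_-,h')$ be $2s$-sparse, and put $h_1=(h_++h_-)/\sqrt2$ and $h_2=(h_+-h_-)/\sqrt2$. Let $\hat D$ have columns $\psi_g\otimes E_{A^g}e_j$, and put $X=a\sum_{g,j}\omega_jh'_{g,j}$. Then
\[
\|Dh\|^2=2(1-\kappa)h_1^2+(\sqrt{2\kappa}\,h_2-X)^2+\|\hat Dh'\|^2.
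\]
We have $X^2\le\|h'\|^2/100$ and $\big|\|\hat Dh'\|^2-\|h'\|^2\big|\le(a^2+2/n+1/20)\|h'\|^2\le\|h'\|^2/10$. The middle square lies between $\frac32\kappa h_2^2-3X^2$ and $\frac52\kappa h_2^2+5X^2$. As $\kappa\le1/2$, it follows that $\kappa\|h\|^2\le\|Dh\|^2\le(2-\kappa)\|h\|^2$.

\medskip\noindent
\emph{Step 3: the codes.} Fix $x=x_{g,l,i}$ and an attack $v=v_1o_1+v_2o_2+v_\perp\in\Delta_\nu$, with $v_\perp$ orthogonal to $o_1,o_2$. Let $F$ consist of the columns of $\hat D$ in group $g$. Let $z$ be the unique minimizer over $z\ge0$ of
\[
\tfrac12\|\psi_g\otimes\bar x_{l,i}+v_\perp-Fz\|^2+\lambda\ip\one z.
\]
Put $u=\bar az/t$ and $\xi=F^\top v_\perp/t-Gu$. By \eqref{eq:gram}, the optimality conditions for $z$ say exactly that $(u,\xi)$ is feasible in the sense of Lemma~\ref{lem:gadget}. Since $F^\top F=\bar aG$ and $F^\top v_\perp=t(Gu+\xi)$,
\begin{equation}\label{eq:cost}
\|v_\perp\|^2\ge t^2Q/\bar a.
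\end{equation}
Conversely, every feasible pair arises from a $v_\perp$ in the range of $F$, for which \eqref{eq:cost} is an equality.

Optimality also gives $\|Fz\|^2=\ip{Fz}{v_\perp}-t\ip\beta z$. Here $t\|\beta\|\le3t\sqrt{\bar n}\le\nu/2$ and $\|z\|\le2\|Fz\|$. So $\|Fz\|\le2\nu$, and the number $\zeta=v_2+a\ip\omega z$ satisfies $|\zeta|\le2\nu$. Define $z_\pm$ by
\[
\sqrt\kappa\,(z_+-z_-)=\zeta,\qquad \sqrt{1-\kappa}\,(z_++z_-)=\tfrac12+v_1-\lambda/\sqrt{1-\kappa}.
\]
Both are positive, because $z_++z_-\ge1/4$ and $|z_+-z_-|\le1/5$.

Consider the code with entries $z_\pm$ on $D_\pm$, $z$ on group $g$, and zeros elsewhere. Its residual is
\[
\frac\lambda{\sqrt{1-\kappa}}\,o_1+\psi_g\otimes\bar x_{l,i}+v_\perp-Fz.
\]
The correlation with each of $D_\pm$ is $\lambda$. The correlations with group $g$ lie in $[\lambda-4\nu,\lambda]\subseteq[0,\lambda]$, and they equal $\lambda$ on the support of $z$. The correlations with all other atoms are at most $2\nu/(40s)+\|v\|\le\lambda/4+\|v\|<\lambda$ in absolute value.

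By \eqref{eq:kkt}, this code is a minimizer. It is the only one, because the atoms with correlation $\pm\lambda$ number at most $\bar n+2\le s$ and are linearly independent by Step 2. Taking $v=0$ gives $\tau_s(D,x)\ge3\lambda/4$, which completes the proof of (i). We have also shown that $f(x+v)=B\zeta/\sqrt{2\kappa}$.

\medskip\noindent
\emph{Step 4: the robust loss.} By \eqref{eq:cost},
\[
\zeta=v_2+\frac{at}{4\bar a}(Q+\Psi)\le v_2+\frac a{4t}(\nu^2-v_2^2)+\frac{at}{4\bar a}\Psi\le\frac ta+\frac{a\nu^2}{4t}+\frac{at}{4\bar a}\Psi.
\]
Suppose $A^g_{l,i}=0$. Take the pair with $Q=2n$ and $\Psi=2n\epsilon$ from Lemma~\ref{lem:gadget}, the corresponding $v_\perp$, and $v_1=0$, $v_2=2t/a$. This attack has norm exactly $\nu$ by the definition of $t$, and both inequalities are equalities. Put
\[
f^*=\frac B{\sqrt{2\kappa}}\Big(\frac ta+\frac{a\nu^2}{4t}+\frac{atn\epsilon}{2\bar a}\Big),\qquad
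\mu=\frac B{\sqrt{2\kappa}}\cdot\frac{c_0an}{7\sqrt K}.
\]
By Lemma~\ref{lem:gadget}, $\max_{v\in\Delta_\nu}f(x_{g,l,i}+v)$ equals $f^*$ if $A^g_{l,i}=0$, and is at most $f^*-\mu$ if $A^g_{l,i}=1$.

We have $cB\sqrt{s/(\kappa K)}\le\mu\le B\sqrt{s/(\kappa K)}$. Since $\kappa\ge\nu^2$, the choice of $K$ gives $L\mu\le b$. Take the ramp loss $\ell(y,\hat y)=\min\{b,\ L(\hat y-f^*+\mu)_+\}$. The robust loss at $x_{g,l,i}$ is then exactly $L\mu(1-A^g_{l,i})$. By Lemma~\ref{lem:code}(c), $\cH_0$ realizes every loss pattern in $\{0,L\mu\}^{n_*}$.

\medskip\noindent
\emph{Step 5: the generalization gap.} Let $X_j$ be the number of times the $j$th point occurs in the sample. Choose a hypothesis with loss $L\mu$ exactly at the points with $X_j<m/n_*$. Its generalization gap is $L\mu Z$, where
\[
Z=\frac1{2m}\sum_j|X_j-m/n_*|.
\]
Since $m\ge n_*\ge2$, each $X_j$ has variance $\varsigma^2\ge m/(2n_*)\ge1/2$ and fourth central moment at most $3\varsigma^4+\varsigma^2\le5\varsigma^4$. H\"older's inequality gives $\E|X_j-m/n_*|\ge\varsigma/\sqrt5$, so $\E Z\ge\sqrt{n_*/(40m)}$.

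Changing one sample point changes $Z$ by at most $1/m$. By the bounded differences inequality, $Z\ge\E Z/2$ with probability at least $1-\exp(-n_*/80)$. On this event,
\[
L\mu Z\ge cLB\sqrt{\frac s{\kappa K}}\sqrt{\frac{pK}m}=cLB\sqrt{\frac{sp}{\kappa m}}.
\]
This proves (ii). \qed

\subsection{Dependence on the gap when $\kappa'=0$}\label{app:gamma}

Take $s=1$, $p=2$, $\nu=0$, $\lambda\le1/4$ and $b\ge2LB$, so that $\kappa=1$. Let $K\ge1/\lambda$ be any integer, and let $e_0,\dots,e_K$ be orthonormal. For $\sigma\in\{\pm1\}^K$, put
\[
D_\pm=\sqrt{1-\frac1{4K}}\,e_0\pm\frac1{2K}\sum_{l=1}^K\sigma_le_l,\qquad x_l=\frac{e_0+e_l}{\sqrt2},\qquad w=\frac B{\sqrt2}(1,-1).
\]
Give the atom $D_{\sigma_l}$ the coefficient $z=\ip{D_{\sigma_l}}{x_l}-\lambda\in[2/5,1]$, which does not depend on $l$ or $\sigma$. The other atom then has correlation
\[
\lambda-\frac1{\sqrt2K}+\frac z{2K}\in\Big[0,\ \lambda-\frac1{5K}\Big].
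\]
So this is the code of $x_l$, the gap is at least $\gamma=1/(5K)$, and $f(x_l)=\sigma_lBz/\sqrt2$.

Use the loss $b/2+L\hat y$, clipped to $[0,b]$, and the uniform distribution on the $x_l$. For $m\ge K$, the computation in Step 5 shows that the expected worst generalization gap is at least $cLB\sqrt{K/m}\ge cLB/\sqrt{\gamma m}$. This agrees with the leading term of Theorem~\ref{thm:main} for $\bar\kappa=\gamma$.

\end{document}
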